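\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hP}{\mathbb{P}}

\title{A Short Proof of the Optimal Window Theorem\\ for Non-reversible Parallel Tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel tempering (PT) is efficient when particles travel quickly between the coldest and the hottest of its $P$ chains. At a fixed rejection rate, the deterministic even-odd (DEO) scheme needs order $P^2$ iterations for a round trip. Deng, Zhang, Feng, Liang and Lin showed that grouping the swap attempts into windows of a suitable size lowers this to $O(P\log P)$. We give a short, self-contained proof of their theorem. In a signed coordinate, one quadratic polynomial gains exactly one unit per window on average, and its value at $P$ gives the round trip time. There is no recurrence to solve, and no stationary distribution or return-time theorem is used. The optimal window then comes from a single derivative that is monotone by inspection.
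\end{abstract}

\section{Introduction}

To sample from a density proportional to $e^{-U(\beta)/\tau}$ with a non-convex energy $U$, PT runs $P$ chains at temperatures $\tau=\tau^{(1)}<\cdots<\tau^{(P)}$. Each chain makes local moves, for instance Langevin steps. A proposed exchange of the particles in chains $p$ and $p+1$ is accepted with probability
\begin{equation*}
1\wedge \exp\Big\{\Big(\frac{1}{\tau^{(p)}}-\frac{1}{\tau^{(p+1)}}\Big)\big(U(\beta^{(p)})-U(\beta^{(p+1)})\big)\Big\}.
\end{equation*}
Hot chains \emph{explore} and cold chains \emph{exploit}. The cost of communication between them is measured by the time $T$ that a particle needs to travel from chain $1$ to chain $P$ and back.

The main theorem of \citet[Theorem 1]{deng23} determines the best window size for a windowed swap scheme and bounds the resulting $\E[T]$. We reprove that theorem under the same assumptions, together with the formula for $\E[T]$ on which it rests. The results are theirs, and our contribution is the simpler argument.

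\section{Preliminaries}

Round trip times have been computed in several ways. We review the closest ones and the origin of our tools. Our proofs invoke none of these results.

\paragraph{First-step equations} The DEO scheme of \citet{okabe01} alternates between even and odd pairs of adjacent chains. \citet[Theorem 1]{syed22} found its mean round trip time, and \citet{deng23} carried their calculation over to windows. That calculation sets up two coupled recurrences for the upward passage times, decouples them by taking differences, fixes the boundary values and sums. It is then repeated for the downward passage.

\paragraph{Return times} \citet[Appendix E]{theo26} take a shorter route for sequential adjacent swaps, and give the DEO formula for comparison. They work pair by pair and charge each rejection the mean time until the next attempt. For DEO, this method needs a truncated chain for each pair, its stationary distribution, Kac's return-time formula, and a sum over a random number of excursions.

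\paragraph{Persistent random walks} The index of a particle under DEO is a persistent random walk \citep[see][]{surj24}. Labelling the states of such a walk so that it either advances by one or is reflected is an idea of \citet{dhn00}. Martingales for persistent walks appear in \citet{kager07}, and \citet{pozd25} uses optional stopping to solve their gambler's ruin problem. We combine these two ideas. In the signed labelling, both directions of travel and the lower boundary obey the same rule, so the martingale property takes one line to check.

\section{Optimal windows for non-reversible PT}

\subsection{Generalized DEO scheme}

Fix $P\ge 2$ and an integer window size $W\ge1$, and divide the iterations into windows $t=0,1,2,\ldots$ of length $W$. During window $t$, every pair $(p,p+1)$ with $p\equiv t \pmod 2$ attempts one swap per iteration and stops after its first success. The case $W=1$ is DEO.

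\paragraph{Assumptions} \citet{deng23} assume that the chains are stationary (B1) and that the energies before and after a local move are independent (B2). Following \citet{syed22}, they use these assumptions in the following form, and so do we:
\begin{itemize}
\item[(B)] The outcomes of the swap attempts are independent, and an attempt by the pair $(p,p+1)$ is rejected with probability $r_p\in(0,1)$.
\end{itemize}
\emph{Equi-acceptance} means that $r_1=\cdots=r_{P-1}=r$.

\paragraph{Index process} Let $Z_t$ be the index of a given particle at the start of window $t$. Put $\delta_t=1$ if $Z_t\equiv t\pmod 2$ and $\delta_t=-1$ otherwise, so that the particle is paired with chain $Z_t+\delta_t$. A swap changes the parity of $Z_t$, hence
\begin{equation}\label{eq:index}
(Z_{t+1},\delta_{t+1})=
\begin{cases}
(Z_t+\delta_t,\ \delta_t) & \text{if the particle swaps in window } t,\\
(Z_t,\ -\delta_t) & \text{otherwise.}
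\end{cases}
\end{equation}
Under (B), an active pair $(p,p+1)$ fails for a whole window with probability $r_p^W$, independently of the past. In the states $(1,-1)$ and $(P,1)$ the particle has no partner, and the second case is certain. As in \citet[Appendix B.1]{deng23}, the \emph{round trip time} $T$ is $W$ times the number of windows needed to go from $(1,1)$ to $(P,-1)$ and back to $(1,1)$.

\subsection{Analysis of round trip time}

Label the state $(p,1)$ by $y=p$ and the state $(p,-1)$ by $y=1-p$. The two moves in Eq.(\ref{eq:index}) become $y\mapsto y+1$ and $y\mapsto 1-y$. The second move leaves $y(y-1)$ unchanged, and adding a suitable multiple of this product to $y$ makes the drift constant. This gives the following formula, proved in section \ref{app:trip} (appendix).

\begin{lemma}\label{lem:trip}
Under (B) and equi-acceptance, for all $P\ge2$ and $W\ge1$,
\begin{equation}\label{eq:trip}
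\E[T]=2PW\Big(1+\frac{P-1}{r^{-W}-1}\Big).
\end{equation}
\end{lemma}

Only equal rates are needed below. Section \ref{app:unequal} (appendix) shows that the same computation handles unequal rates.

\subsection{Analysis of optimal window size}

In the variable $s=-W\log r$, the rate $r$ enters Eq.(\ref{eq:trip}) only through a constant factor. The remaining function of $s$ has a derivative that increases from $(3-P)/2$ to $1$. This explains both the threshold at $P=3$ and the uniqueness of the minimizer.

\begin{theorem}\label{thm:main}
Assume (B) and equi-acceptance.
\begin{itemize}
\item[(i)] For $P=2,3$, the unique optimal window size is $W=1$.
\item[(ii)] For $P\ge4$, the right side of Eq.(\ref{eq:trip}) has a unique minimizer $s_P/(-\log r)$ over real $W>0$, and every optimal integer window size is its floor or its ceiling. The number $s_P$ does not depend on $r$, and
\begin{equation*}
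s_P=\log P+\log\log P+o(1)\qquad\text{as } P\to\infty .
\end{equation*}
\item[(iii)] For $P\ge4$, the window size $W_\star=\big\lceil\frac{\log P+\log\log P}{-\log r}\big\rceil$ gives
\begin{equation*}
\E[T]\le 2PW_\star\Big(1+\frac1{\log P}\Big).
\end{equation*}
In particular $\E[T]=O\big(\frac{P\log P}{-\log r}\big)$, with constant at most $12$ as soon as $P\ge 1/r$. For fixed $r$, the ratio of this $\E[T]$ to the minimum over all window sizes tends to $1$ as $P\to\infty$.
\end{itemize}
\end{theorem}

The proof is in section \ref{app:window} (appendix). Table \ref{tab:compare} compares its steps with the original ones.

\begin{table}[ht]
\centering
\caption{The steps of the two proofs.}\label{tab:compare}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Step & \citet{deng23} & This paper\\
\midrule
Round trip time & two systems of recurrences & one identity, Eq.(\ref{eq:drift})\\
Threshold and uniqueness & three derivatives, three cases and a lemma & one derivative, Eq.(\ref{eq:deriv})\\
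Location of the optimum & small residual at a trial point & logarithm of the equation $f'=0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussions on the statement}

\paragraph{Approximate optimality} The original theorem identifies the optimal window with $W_\star$ through the sign $\approx$. Parts (ii) and (iii) make this precise, for the minimizer and for the minimum respectively. Equality can fail: for $P=4$ and $r=1/2$ we have $W_\star=3$, while $W=1,2,3$ give $\E[T]=32,\ 32,\ 240/7$.

\paragraph{Small rejection rates} The displayed bound in (iii) holds for every $r\in(0,1)$. Its $O(\cdot)$ form cannot be uniform as $r\to0$ with $P$ fixed, because a round trip takes at least $2P$ iterations. This is why the explicit constant is stated for $P\ge1/r$.

\section{Conclusion}

The $O(P\log P)$ communication cost of the generalized DEO scheme follows from two elementary facts. A quadratic function of the signed index has unit drift, and the function $s/(e^s-1)$ is strictly convex with initial slope $-1/2$. The first fact gives the round trip time and the second governs the choice of window. Like the original theorem, the result concerns the idealized model (B) and does not address the bias that windows introduce into the sampler.

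\begin{thebibliography}{8}
\small

\bibitem[Deng et~al.(2023)]{deng23}
W.~Deng, Q.~Zhang, Q.~Feng, F.~Liang and G.~Lin.
Non-reversible parallel tempering for deep posterior approximation.
In \emph{AAAI}, 2023. arXiv:2211.10837.

\bibitem[Diaconis et~al.(2000)]{dhn00}
P.~Diaconis, S.~Holmes and R.~M. Neal.
Analysis of a nonreversible Markov chain sampler.
\emph{Annals of Applied Probability}, 10(3):726--752, 2000.

\bibitem[Kager(2007)]{kager07}
W.~Kager.
Diffusion constants and martingales for senile random walks.
arXiv:0705.3305, 2007.

\bibitem[Okabe et~al.(2001)]{okabe01}
T.~Okabe, M.~Kawata, Y.~Okamoto and M.~Mikami.
Replica-exchange Monte Carlo method for the isobaric--isothermal ensemble.
\emph{Chemical Physics Letters}, 335:435--439, 2001.

\bibitem[Pozdnyakov(2025)]{pozd25}
V.~Pozdnyakov.
Martingale approach to gambler's ruin problem for correlated random walks.
arXiv:2501.10302, 2025.

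\bibitem[Surjanovic et~al.(2024)]{surj24}
N.~Surjanovic, S.~Syed, A.~Bouchard-C\^ot\'e and T.~Campbell.
Uniform ergodicity of parallel tempering with efficient local exploration.
arXiv:2405.11384, 2024.

\bibitem[Syed et~al.(2022)]{syed22}
S.~Syed, A.~Bouchard-C\^ot\'e, G.~Deligiannidis and A.~Doucet.
Non-reversible parallel tempering: a scalable highly parallel MCMC scheme.
\emph{Journal of the Royal Statistical Society, Series B}, 84(2):321--350, 2022. arXiv:1905.02939.

\bibitem[Theodoropoulos et~al.(2026)]{theo26}
P.~Theodoropoulos, N.~Jiang, X.~Duan, A.~Hasan, Y.~Nevmyvaka, E.~A. Theodorou and W.~Deng.
Explore broadly, reason sharply: push small models toward the frontier via sampling.
arXiv:2609.38104, 2026.

\end{thebibliography}

\appendix

\section{Analysis of round trips}

\subsection{Round trip time}\label{app:trip}

\begin{proof}[Proof of Lemma \ref{lem:trip}]
Put $q=r^W$ and $\rho=q/(1-q)$. Let $Y_t=Z_t$ if $\delta_t=1$ and $Y_t=1-Z_t$ if $\delta_t=-1$. Start from $Y_0=1$, and let $N$ be the first $t$ with $Y_t=P$. By Eq.(\ref{eq:index}), before time $N$ the process moves from $y$ to $y+1$ with probability $1-q$ and to $1-y$ with probability $q$. This includes the forced turn at $y=0$, where both moves lead to $1$. The mean increment of $h(y)=y+\rho\,y(y-1)$ is therefore
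\begin{equation}\label{eq:drift}
(1-q)(1+2\rho y)+q(1-2y)=1 .
\end{equation}
Summing over $t<N\wedge n$ gives $\E[N\wedge n]=\E[h(Y_{N\wedge n})]-1$. The right side is bounded in $n$, since $Y_t$ takes finitely many values. Hence $N$ is almost surely finite, and letting $n\to\infty$ gives $\E[N]=h(P)-1$.

The state $(P,-1)$ is first reached one window after $(P,1)$, so the upward passage takes $h(P)$ windows on average. So does the downward passage, by the symmetry $(p,\delta)\mapsto(P+1-p,-\delta)$. Thus $\E[T]=2Wh(P)$, which is Eq.(\ref{eq:trip}).
\end{proof}

\subsection{Optimal window size}\label{app:window}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\lambda=-\log r$. By Lemma \ref{lem:trip}, $\E[T]=\frac{2P}{\lambda}f(\lambda W)$ with $f(s)=s+(P-1)\frac{s}{e^s-1}$. For $s>0$,
\begin{equation}\label{eq:deriv}
f'(s)=1-(P-1)D(s),\qquad
D(s)=\frac{se^s-(e^s-1)}{(e^s-1)^2}=\int_0^1\frac{1-u}{1+(e^s-1)u}\,du .
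\end{equation}
The last equality follows by integrating $\frac{1-u}{1+au}=\frac1a\big(\frac{1+a}{1+au}-1\big)$ with $a=e^s-1$. The integral shows that $D$ decreases strictly from $1/2$ to $0$ on $(0,\infty)$.

(i) If $P\le3$, then $f'>0$, so $W=1$ is the unique optimum.

(ii) If $P\ge4$, then $f'$ changes sign once, from negative to positive, at the solution $s_P$ of $D(s_P)=1/(P-1)$. This proves the claims about real and integer minimizers. As $P\to\infty$ we have $s_P\to\infty$. Since $D(s)\sim se^{-s}$ as $s\to\infty$, taking logarithms gives
\begin{equation*}
s_P=\log P+\log s_P+o(1).
\end{equation*}
Hence $s_P\sim\log P$, and so $\log s_P=\log\log P+o(1)$, as required.

(iii) Since $r^{-W_\star}\ge P\log P$ and $\log P\ge1$, we have $r^{-W_\star}-1\ge(P-1)\log P$. Inserting this in Eq.(\ref{eq:trip}) gives the displayed bound. Next, $\lambda W_\star\le\log P+\log\log P+\lambda$. For $P\ge1/r$ this is at most $3\log P$, which gives $\E[T]\le 12P\log P/\lambda$. For fixed $r$ it gives $\E[T]\le(1+o(1))\,2Ps_P/\lambda$ by (ii), whereas every window size costs at least $2Pf(s_P)/\lambda>2Ps_P/\lambda$.
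\end{proof}

\subsection{Unequal rejection rates}\label{app:unequal}

This section is not needed for Theorem \ref{thm:main}. It recovers the general formula of \citet[Lemma 1]{deng23}:
\begin{equation}\label{eq:general}
\E[T]=2PW\Big(1+\sum_{p=1}^{P-1}\rho_p\Big),\qquad \rho_p=\frac{r_p^W}{1-r_p^W}.
\end{equation}
For the state with label $y$ and index $z$, put $h(y)=y+2\sum_{p<z}p\rho_p$. At $y=0$ the increment of $h$ is $1$. At $y\ne0,P$ the particle belongs to the active pair $(|y|,|y|+1)$, and $h$ changes by $1+2\rho_{|y|}y$ after a swap and by $1-2y$ otherwise. So Eq.(\ref{eq:drift}) applies with $q=r_{|y|}^W$ and $\rho=\rho_{|y|}$. As in section \ref{app:trip}, the upward passage takes $h(P)=P+2\sum_{p<P} p\rho_p$ windows on average. Reversing the order of the chains gives $P+2\sum_{p<P}(P-p)\rho_p$ for the downward passage. Adding the two and multiplying by $W$ proves Eq.(\ref{eq:general}).

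\end{document}
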